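\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\agt}{\mathit{agt}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\nf}{\operatorname{nf}}
\newcommand{\reg}[1]{\langle #1\rangle}
\newcommand{\EPP}{\texorpdfstring{\ensuremath{\mathrm{FOEPP}_{\mathrm{nmqf}}}}{FOEPPnmqf}}

\title{A Short Decidability Proof for Non-Modal Epistemic Planning
with Quantifier-Free Postconditions over Automatic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

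\begin{document}
\maketitle

\begin{abstract}
Dynamic First-Order Epistemic Logic (DFOEL) describes how events transform
Kripke models whose worlds are first-order structures. Neyrand and Pinchinat
showed that epistemic planning in DFOEL is decidable over automatic models when
pre- and postconditions are non-modal and postconditions are quantifier-free. We
give a short proof of this theorem. For such actions, regressing the goal through
events keeps a suitable rank bounded. The pigeonhole principle then bounds the
length of a shortest plan, independently of the initial model, so that planning
reduces to checking one sentence in that model. This check is decidable when the
model has finitely many worlds, automatic under one encoding of their common
domain. With unrelated encodings, we show that the problem is still decidable for
goals that do not quantify into modalities, and undecidable for arbitrary goals.
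\end{abstract}

\section{Introduction}

In Dynamic Epistemic Logic (DEL), a Kripke model records what agents know, and an
action model records what may happen and how they perceive it \cite{BMS98}.
Epistemic Planning \cite{BA11} asks whether some sequence of events makes a given
goal true. The problem is undecidable, even with preconditions of modal depth one
and no postconditions \cite{Ach26}. For propositional pre- and postconditions, Yu,
Wen and Liu \cite{YWL13} proved it decidable by making the search space finite,
and Aucher, Maubert and Pinchinat \cite{AMP14} gave a second proof with automata.

Dynamic First-Order Epistemic Logic (DFOEL) places a first-order structure at each
world \cite{OAR20}. Over finite domains, planning with non-modal actions is
decidable by a bisimulation argument \cite{OR20}. Neyrand and Pinchinat
\cite{NP22} admit infinite domains presented by automata. They observe that
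non-modal planning then becomes undecidable, and their main theorem
\cite[Theorem~5]{NP22} is that its restriction \EPP{} to quantifier-free
postconditions is decidable. Their proof, the only one we know of, translates the
goal into a first-order structure containing all histories and a copy of the
domain for each. It shows that histories carry finitely many interpretations,
builds an automaton for each interpretation, encodes the whole structure by words,
and verifies that all its relations are regular. They remark that a simpler proof
would be desirable.

In this paper we give one, by working on the goal rather than on the histories. We
rewrite ``the goal holds after these events'' as a formula about the initial
model. All formulas obtained in this way have bounded rank, so only boundedly many
are inequivalent, and a long plan can therefore be shortened. The only result used
without proof is the decidability of first-order logic over automatic structures.
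It is also used in \cite{NP22}, but here it is applied directly to the input. The
bound on plan length holds in every epistemic model, automatic or not. For
decidability, we read the definition of an automatic model as using one encoding
of the common domain. This is left implicit in \cite{NP22}, and we show that the
theorem fails for unrelated encodings.

The ingredients are classical. Regression is a standard tool for reasoning about
actions \cite{Rei01}, and our rewriting rules are the reduction axioms of DEL
\cite{BMS98,BEK06}, which have first-order versions in \cite{OAR20}. Counting
formulas of bounded rank goes back to Fra\"iss\'e and Hintikka (see \cite{Hod97}).
It is the syntactic counterpart of the bounded bisimulation arguments of
\cite{YWL13,OR20,BBM25}, to which our proof is close in spirit. In the situation
calculus, Zarrie{\ss} and Cla{\ss}en \cite{ZC16} use quantifier-free effect
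descriptions to obtain finite abstractions, and Feng and Lakemeyer \cite{FL26} use
regression to decide epistemic planning for action theories of bounded depth. What
we add is the observation that, with a rank that reserves room for a precondition
under each modality, these tools suffice for \EPP.

Section~\ref{sec:dfoel} recalls DFOEL. Section~\ref{sec:planning} defines the
planning problem, proves decidability in Sections~\ref{sec:regression}
and~\ref{sec:decidable}, and treats unrelated encodings in
Section~\ref{sec:encodings}. Section~\ref{sec:conclusion} concludes.

\section{Dynamic First-Order Epistemic Logic}
\label{sec:dfoel}

The framework is that of \cite{NP22}. Throughout, $P$ is a finite relational
signature and $\agt$ a finite set of agents. We write $p(k)\in P$ when $p$ has
arity $k\geq0$.

\subsection{Preliminaries on First-Order Epistemic Logic}

\begin{definition}
\emph{Formulas} are generated by
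\[
\varphi ::= \top \mid p(y_1,\dots,y_k) \mid \neg\varphi \mid \varphi\wedge\varphi
\mid \forall x\,\varphi \mid K_a\varphi ,
\]
where $p(k)\in P$, $a\in\agt$, and $x,y_1,\dots,y_k$ are variables. A formula is
\emph{non-modal} if it contains no $K_a$, and a \emph{sentence} if it has no free
variable.
\end{definition}

The symbols $\vee,\to,\exists$ are the usual abbreviations, and an empty
conjunction is~$\top$.

\begin{definition}
An \emph{epistemic model} $\M=(W,(R_a)_{a\in\agt},(\I_w)_{w\in W})$ over a
non-empty domain $D$ consists of a set $W$ of worlds, relations
$R_a\subseteq W\times W$, and $P$-structures $\I_w=(D,(p^w)_{p\in P})$.
\end{definition}

For an assignment $\nu$ of elements of $D$ to variables, the relation
$\M,w\models_\nu\varphi$ is defined as usual: atoms are evaluated in $\I_w$,
quantifiers range over $D$, and $\M,w\models_\nu K_a\varphi$ iff
$\M,u\models_\nu\varphi$ for all $u\in R_a(w)$. We omit $\nu$ for sentences. Two
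formulas are \emph{equivalent} if they agree in all models, at all worlds and
under all assignments. Replacing a subformula by an equivalent one preserves
equivalence.

\subsection{Action models and histories}

\begin{definition}
An \emph{action model} $\E=(E,(Q_a)_{a\in\agt},\pre,\post)$ consists of a finite
non-empty set $E$ of events, relations $Q_a\subseteq E\times E$, a sentence
$\pre(e)$ for each event $e$, and a formula $\post(e)(p)$ with free variables
among $x_1,\dots,x_k$ for each event $e$ and each $p(k)\in P$. We call $\E$
\emph{nmqf} if all these formulas are non-modal and every $\post(e)(p)$ is
quantifier-free.
\end{definition}

Note that the preconditions of an nmqf action model may contain quantifiers.

\begin{definition}
The \emph{product update} $\M\otimes\E$ is the epistemic model over $D$ whose
worlds are the pairs $we\in W\times E$ with $\M,w\models\pre(e)$. Agent $a$
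relates $we$ to $uf$ iff $u\in R_a(w)$ and $f\in Q_a(e)$, and
\[
p^{we}=\{(d_1,\dots,d_k)\mid
\M,w\models_{[x_1\mapsto d_1,\dots,x_k\mapsto d_k]}\post(e)(p)\}.
\]
\end{definition}

Let $\M\E^0=\M$ and $\M\E^{n+1}=\M\E^n\otimes\E$. A \emph{history} is a world
$we_1\dots e_n$ of some $\M\E^n$. Formulas are evaluated at a history in that
model or, equivalently, in the disjoint union $\M\E^*$ of all the $\M\E^n$.

\section{Epistemic Planning in DFOEL}
\label{sec:planning}

\subsection{Automatic presentations of epistemic models}

A relational structure is \emph{automatic} if some bijection from its domain onto
a regular language, called an \emph{encoding}, sends each of its relations to one
recognized by a synchronous finite automaton. The automata for the domain and the
relations form an \emph{automatic presentation}.

\begin{theorem}[\cite{KN95,BG00}]
\label{thm:automatic}
Given an automatic presentation of a structure and a first-order sentence, one can
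decide whether the structure satisfies the sentence.
\end{theorem}

\begin{definition}
\label{def:automatic}
An epistemic model $\M$ is \emph{automatic} if $W$ is finite and the structures
$\I_w$ are automatic under one encoding of $D$. It is given by $W$, the relations
$R_a$, and an automatic presentation of $S_\M=(D,(p^w)_{p\in P,\,w\in W})$.
\end{definition}

\begin{lemma}
\label{lem:check}
Given an automatic $\M$, a world $w$ and a sentence $\varphi$, one can decide
whether $\M,w\models\varphi$.
\end{lemma}

\begin{proof}
Let $t_w$ fix $\top$, commute with $\neg,\wedge,\forall x$, and satisfy
$t_w(p(\bar y))=p^w(\bar y)$ and
$t_w(K_a\psi)=\bigwedge_{u\in R_a(w)}t_u(\psi)$. These clauses transcribe the
semantics, so $\M,w\models_\nu\varphi$ iff $S_\M\models_\nu t_w(\varphi)$. Apply
Theorem~\ref{thm:automatic}.
\end{proof}

\subsection{The First-order Epistemic Planning Problem}

A word $\pi\in E^*$, possibly empty, is a \emph{plan} for a sentence $\gamma$ at
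$(\M,w)$ if $w\pi$ is a history that satisfies $\gamma$.

\begin{definition}[\EPP]\leavevmode
\begin{itemize}
\item[] \textbf{Input:} an automatic epistemic model $\M$, a world $w$ of $\M$, an
nmqf action model $\E$, and a sentence $\gamma$, the \emph{goal}.
\item[] \textbf{Output:} whether there is a plan for $\gamma$ at $(\M,w)$.
\end{itemize}
\end{definition}

The goal may nest quantifiers and modalities freely. A goal with free variables is
read in \cite{NP22} as its universal closure, so we lose nothing by considering
sentences.

\subsection{Regressing the goal}
\label{sec:regression}

Fix an nmqf action model $\E$. The formula $\varphi^e$ below says, before $e$
occurs, that $\varphi$ will hold afterwards.

\begin{definition}
For $e\in E$, define $\varphi^e$ by induction on $\varphi$. The map
$\varphi\mapsto\varphi^e$ fixes $\top$, commutes with $\neg,\wedge,\forall x$, and
satisfies
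\[
p(\bar y)^e=\post(e)(p)(\bar y),\qquad
(K_a\varphi)^e=\bigwedge_{f\in Q_a(e)}K_a\bigl(\pre(f)\to\varphi^f\bigr).
\]
We abbreviate $\pre(e)\wedge\varphi^e$ by $\reg{e}\varphi$, and
$\reg{e_1}\cdots\reg{e_n}\varphi$ by $\reg{e_1\dots e_n}\varphi$, which is
$\varphi$ when $n=0$.
\end{definition}

Here $\post(e)(p)(\bar y)$ is obtained by substituting $y_1,\dots,y_k$
simultaneously for $x_1,\dots,x_k$. As postconditions are quantifier-free, no
variable is captured.

\begin{lemma}
\label{lem:regression}
For every epistemic model $\M$, world $w$, assignment $\nu$, formula $\varphi$ and
word $\pi\in E^n$,
\[
\M,w\models_\nu\reg{\pi}\varphi
\quad\text{iff}\quad
w\pi\text{ is a history and }\M\E^n,w\pi\models_\nu\varphi .
\]
\end{lemma}

\begin{proof}
We first show by induction on $\varphi$ that, for all worlds $we$ of $\M\otimes\E$
and all $\nu$,
\[
\M\otimes\E,we\models_\nu\varphi\quad\text{iff}\quad\M,w\models_\nu\varphi^e .
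\]
For atoms this is the definition of $p^{we}$. The Boolean cases are immediate, and
so is $\forall x$, because the domain does not change. For $K_a\varphi$, the
$a$-successors of $we$ are the pairs $uf$ with $f\in Q_a(e)$, $u\in R_a(w)$ and
$\M,u\models\pre(f)$. By induction, $\varphi$ holds at such a pair iff
$\M,u\models_\nu\varphi^f$. Requiring this of all these pairs is exactly
$(K_a\varphi)^e$.

Since $we$ is a history iff $\M,w\models\pre(e)$, this proves the case $n=1$, for
every model. The case $n=0$ is trivial. To pass from $n$ to $n+1$, write
$\reg{\pi e}\varphi=\reg{\pi}\reg{e}\varphi$, and apply the induction hypothesis
followed by the case $n=1$ in $\M\E^n$.
\end{proof}

\begin{example}
\label{ex:regression}
Let $e$ have precondition $\exists y\,q(y)$ and replace $p(x)$ by
$p(x)\vee q(x)$. Let $f$ have precondition $\top$ and change nothing, and let
$Q_a(e)=\{e,f\}$. For $\gamma=\exists x\,K_a\,p(x)$ we get
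\[
\gamma^e=\exists x\,\Bigl(K_a\bigl((\exists y\,q(y))\to(p(x)\vee q(x))\bigr)
\wedge K_a\bigl(\top\to p(x)\bigr)\Bigr).
\]
A quantifier has appeared under $K_a$, so the nesting depth has grown. However,
further regressions will put their preconditions beside this one, never inside it.
\end{example}

\subsection{\EPP{} is decidable}
\label{sec:decidable}

Decidability will follow from the next theorem, which assumes nothing about the
initial model.

\begin{theorem}
\label{thm:bound}
From an nmqf action model $\E$ and a sentence $\gamma$ one can compute a number
$N$ such that, for every epistemic model $\M$ and world $w$, if there is a plan
for $\gamma$ at $(\M,w)$, then there is one of length less than $N$.
\end{theorem}

Fix $\E$ and $\gamma$. Let $X$ be the finite set of variables that occur in
$\gamma$ or in a precondition, and let $r$ be the largest quantifier rank of a
precondition. Following Example~\ref{ex:regression}, we charge each modality in
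advance for a precondition.

\begin{definition}
Atoms and $\top$ have \emph{rank} $0$, and
\begin{align*}
\rk(\neg\varphi)&=\rk\varphi, &
\rk(\varphi\wedge\psi)&=\max(\rk\varphi,\rk\psi),\\
\rk(\forall x\,\varphi)&=1+\rk\varphi, &
\rk(K_a\varphi)&=1+\max(r,\rk\varphi).
\end{align*}
Let $L_m$ be the set of formulas of rank at most $m$ whose variables, free or
bound, all lie in $X$.
\end{definition}

On non-modal formulas $\rk$ is the quantifier rank, so every precondition is
in~$L_r$.

\begin{lemma}
\label{lem:closed}
If $m\geq r$ and $\varphi\in L_m$, then $\reg{e}\varphi\in L_m$ for every
$e\in E$.
\end{lemma}

\begin{proof}
Each variable of $\varphi^e$ occurs in $\varphi$ or in a precondition, and
$\pre(e)\in L_m$. It thus suffices to prove $\rk\varphi^e\leq\rk\varphi$ for all
$e$, by induction on $\varphi$. For atoms this holds because postconditions are
non-modal and quantifier-free, hence of rank $0$. The cases
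$\top,\neg,\wedge,\forall x$ are immediate. Finally, each conjunct
$K_a(\pre(f)\to\varphi^f)$ of $(K_a\varphi)^e$ has rank
\[
1+\max\bigl(r,\rk\pre(f),\rk\varphi^f\bigr)\leq1+\max(r,\rk\varphi)
=\rk(K_a\varphi).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:finite}
One can compute an upper bound $N_m$ on the number of formulas of $L_m$ up to
equivalence.
\end{lemma}

\begin{proof}
Let $A$ be the number of atoms with variables in $X$, and set $L_{-1}=\emptyset$
and $N_{-1}=0$. A formula of $L_m$ is a Boolean combination of these atoms and of
formulas $\forall x\,\psi$ and $K_a\psi$ with $x\in X$, $a\in\agt$ and
$\psi\in L_{m-1}$. Up to equivalence, there are at most
$g=A+(|X|+|\agt|)N_{m-1}$ such generators. Take $N_m=2^{2^g}$, the number of
Boolean functions of $g$ arguments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $m=\max(r,\rk\gamma)$ and $N=N_m$. Suppose that a shortest plan
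$e_1\dots e_n$ has length $n\geq N$. By Lemma~\ref{lem:closed}, the $n+1$ formulas
\[
\gamma_i=\reg{e_{i+1}\dots e_n}\gamma\qquad(0\leq i\leq n)
\]
lie in $L_m$, so $\gamma_i$ and $\gamma_j$ are equivalent for some $i<j$. By
Lemma~\ref{lem:regression}, $w$ satisfies
$\reg{e_1\dots e_n}\gamma=\reg{e_1\dots e_i}\gamma_i$, so the history
$we_1\dots e_i$ satisfies $\gamma_i$, and hence $\gamma_j$. By the same lemma, $w$
satisfies
\[
\reg{e_1\dots e_i}\gamma_j=\reg{e_1\dots e_i\,e_{j+1}\dots e_n}\gamma ,
\]
and $e_1\dots e_i\,e_{j+1}\dots e_n$ is a shorter plan, a contradiction.
\end{proof}

\begin{theorem}[Neyrand and Pinchinat]
\label{thm:main}
\EPP{} is decidable.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:bound} and Lemma~\ref{lem:regression}, a plan exists iff
\begin{equation}
\label{eq:main}
\M,w\models\bigvee_{\pi\in E^*,\ |\pi|<N}\reg{\pi}\gamma .
\end{equation}
This sentence is computable from $\E$ and $\gamma$, so Lemma~\ref{lem:check}
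applies.
\end{proof}

The algorithm never tests formulas for equivalence; it only uses the number $N$.
This completes the proof, and the rest of the section contains complements. The
first is that the automaton of all plans, a by-product of the construction in
\cite{NP22}, remains available.

\begin{corollary}
For each instance of \EPP, one can compute a finite automaton that accepts exactly
the plans.
\end{corollary}

\begin{proof}
Let $m=\max(r,\rk\gamma)$. The proof of Lemma~\ref{lem:finite} gives a computable
map $\nf\colon L_m\to L_m$ with finite range such that $\nf(\varphi)$ is
equivalent to $\varphi$: recursively normalize the argument $\psi\in L_{m-1}$ of
each generator of $\varphi$, then write the truth table over the distinct
resulting generators as a disjunctive normal form, in a fixed order.

Starting from the initial state $\nf(\gamma)$, generate the finitely many states
reachable by the transitions $\varphi\xrightarrow{e}\nf(\reg{e}\varphi)$. A state
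is accepting if its universal closure holds at $(\M,w)$, which
Lemma~\ref{lem:check} decides. By Lemma~\ref{lem:regression}, $\reg{e}$ preserves
equivalence, so the state reached on $e_n\dots e_1$ is equivalent to
$\reg{e_1\dots e_n}\gamma$. The reversed automaton therefore accepts the plans.
\end{proof}

\subsection{Worlds with unrelated encodings}
\label{sec:encodings}

The reduction~\eqref{eq:main} does not depend on how $\M$ is presented.
Conversely, model checking is planning with the \emph{idle} action model, whose
only event has precondition $\top$, changes no predicate, and is related to itself
by every agent. Hence, under any convention for presenting models, planning with
nmqf actions is decidable exactly when model checking of sentences is.

This matters because \cite[Definition~10]{NP22} asks that each $\I_w$ be automatic
without saying how the encodings are related. Say that a formula \emph{quantifies
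into a modality} if one of its subformulas $K_a\psi$ has a free variable. Such a
formula follows an element from one world to another, so the encodings must be
compatible.

\begin{proposition}
Modify \EPP{} by letting each of the finitely many structures $\I_w$ have its own
encoding and automatic presentation.
\begin{enumerate}
\item The problem is decidable for goals that do not quantify into a modality.
\item It is undecidable for arbitrary goals, even if $D=\mathbb N$ and the input
includes programs computing the encodings.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Regression introduces no free variable, and preconditions are non-modal
sentences. So the sentence in~\eqref{eq:main} does not quantify into a modality
either. To evaluate such a sentence at a world $u$, evaluate each maximal
subformula $K_a\psi$ by recursive calls on the sentence $\psi$ at the worlds of
$R_a(u)$, and replace it by $\top$ or $\neg\top$. What remains is a first-order
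sentence about $\I_u$ alone, and Theorem~\ref{thm:automatic} applies.

(2) Given a Turing machine $T$, take $W=\{u,v\}$, $R_a=W\times W$, and one unary
predicate $p$ with
\[
p^u=2\mathbb N,\qquad
p^v=\{2t\mid T\text{ does not halt on the empty input at exactly step }t\}.
\]
Both sets are infinite, co-infinite, and decidable uniformly in $T$. Listing each
set and its complement in increasing order thus gives computable isomorphisms from
$\I_u$ and $\I_v$ onto the automatic structure $(0^*,(00)^*)$. With the idle
action model, the goal $\forall x\,(p(x)\to K_a\,p(x))$ has a plan at $u$ iff
$p^u\subseteq p^v$, that is, iff $T$ does not halt on the empty input.
\end{proof}

\section{Conclusion and Future work}
\label{sec:conclusion}

The decidability of \EPP{} rests on one syntactic fact, Lemma~\ref{lem:closed},
which also shows what each restriction on actions is for. Quantifier-free,
non-modal postconditions keep atoms at rank $0$, and non-modal preconditions fit
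in the room reserved under each modality. Neither restriction can simply be
dropped, by the undecidability results of \cite[Theorems~2 and~3]{NP22}.
Automaticity serves only to evaluate a sentence in the initial model. In
particular, we neither use nor reprove the automaticity of the structure of
histories \cite[Theorem~4]{NP22}.

Our bound $N$ is a tower of exponentials whose height is linear in
$\max(r,\rk\gamma)$, and we have not tried to optimize it. It would be interesting
to know how long shortest plans can really be. Another question concerns events
with parameters ranging over the domain. Regression then adds quantifiers at every
step, and our argument would need a further restriction that keeps the rank
bounded.

\begin{thebibliography}{BBM25}

\bibitem[Ach26]{Ach26}
A.~Achilleos. An undecidability proof for the plan existence problem.
arXiv:2604.22736, 2026.

\bibitem[AMP14]{AMP14}
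G.~Aucher, B.~Maubert, and S.~Pinchinat. Automata techniques for epistemic
protocol synthesis. In \emph{Strategic Reasoning}, 2014. arXiv:1404.0844.

\bibitem[BA11]{BA11}
T.~Bolander and M.~B. Andersen. Epistemic planning for single- and multi-agent
systems. \emph{Journal of Applied Non-Classical Logics}, 21(1):9--34, 2011.

\bibitem[BBM25]{BBM25}
T.~Bolander, A.~Burigana, and M.~Montali. Depth-bounded epistemic planning. In
\emph{KR}, pages 729--739, 2025.

\bibitem[BEK06]{BEK06}
J.~van Benthem, J.~van Eijck, and B.~Kooi. Logics of communication and change.
\emph{Information and Computation}, 204(11):1620--1662, 2006.

\bibitem[BG00]{BG00}
A.~Blumensath and E.~Gr\"adel. Automatic structures. In \emph{LICS}, pages 51--62,
2000.

\bibitem[BMS98]{BMS98}
A.~Baltag, L.~S. Moss, and S.~Solecki. The logic of public announcements, common
knowledge, and private suspicions. In \emph{TARK}, pages 43--56, 1998.

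\bibitem[FL26]{FL26}
Q.~Feng and G.~Lakemeyer. Decidable multi-agent epistemic planning: a situation
calculus approach. In \emph{AAAI}, 2026. doi:10.1609/aaai.v40i23.38979.

\bibitem[Hod97]{Hod97}
W.~Hodges. \emph{A Shorter Model Theory}. Cambridge University Press, 1997.

\bibitem[KN95]{KN95}
B.~Khoussainov and A.~Nerode. Automatic presentations of structures. In
\emph{Logic and Computational Complexity}, LNCS 960, pages 367--392, 1995.

\bibitem[NP22]{NP22}
C.~Neyrand and S.~Pinchinat. On the role of postconditions in dynamic first-order
epistemic logic. arXiv:2205.00876, 2022.

\bibitem[OAR20]{OAR20}
A.~Occhipinti Liberman, A.~Achen, and R.~K. Rendsvig. Dynamic term-modal logics
for first-order epistemic planning. \emph{Artificial Intelligence}, 286:103305,
2020.

\bibitem[OR20]{OR20}
A.~Occhipinti Liberman and R.~K. Rendsvig. Decidability results in first-order
epistemic planning. In \emph{IJCAI}, pages 4161--4167, 2020.

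\bibitem[Rei01]{Rei01}
R.~Reiter. \emph{Knowledge in Action}. MIT Press, 2001.

\bibitem[YWL13]{YWL13}
Q.~Yu, X.~Wen, and Y.~Liu. Multi-agent epistemic explanatory diagnosis via
reasoning about actions. In \emph{IJCAI}, pages 1183--1190, 2013.

\bibitem[ZC16]{ZC16}
B.~Zarrie{\ss} and J.~Cla{\ss}en. Decidable verification of Golog programs over
non-local effect actions. In \emph{AAAI}, 2016. doi:10.1609/aaai.v30i1.10109.

\end{thebibliography}

\end{document}
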